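# Learning Gaussian Mixtures with Many Classes: Sharp Finite-size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loureiro et al. described the high-dimensional limit of a linear classifier, trained on a fixed number $K$ of Gaussian clusters, by a Gaussian model with self-consistent parameters. We prove a finite-size version for smooth convex losses and arbitrary strongly convex penalties. For well-conditioned covariances, all weights and training outputs can be coupled with the Gaussian model with total squared error $O(K(K+\log d))$, against a natural scale equal to the dimension $d$. For fixed $K$ the error is $O(1)$. The description remains valid whenever $K=o(\sqrt d)$, even for singular covariances, and it can fail when $K\asymp\sqrt d$. For ridge-penalised cross-entropy with balanced classes it holds up to $K=o(d/\log d)$. We also prove that the self-consistent equations have a solution and determine the Gaussian model uniquely.

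## 1 Introduction

Exact asymptotic formulas are a standard way to study classifiers whose dimension $d$ is comparable to the sample size $n$. For a mixture of $K$ Gaussians, Loureiro, Sicuro, Gerbelot, Pacco, Krzakala and Zdeborová [1, Theorem 1] showed that regular functions of the trained weights behave as in a simple Gaussian model. Their theorem keeps $K$ fixed, gives no rate, and assumes that the equations defining the model have a unique solution. In applications, however, the number of classes is often large. How accurate is the Gaussian model at finite size, and how many classes can it accommodate?

**Model definition.** We observe $n$ independent samples. A sample $\nu$ in cluster $\mathcal C_k$ has label $y_\nu=e_k$ and features $x_\nu\sim\mathcal N(\mu_k,\Sigma_k)$ in $\mathbb R^d$. We condition on the labels, put $n_k=|\mathcal C_k|$, and write $\Sigma_\nu$ for the covariance of $x_\nu$. Let $X\in\mathbb R^{n\times d}$ have rows $x_\nu$, and let $M=\mathbb EX$. We study

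$$W^\star=\operatorname*{argmin}_{W\in\mathbb R^{d\times L}}\ \mathcal L(XW/\sqrt d)+r(W),\qquad Z^\star=XW^\star/\sqrt d. \tag{1}$$

Here $\mathcal L(Z)=\sum_\nu\ell(y_\nu,z_\nu)$, or $\mathcal L(Z)=\min_b\sum_\nu\ell(y_\nu,z_\nu+b)$ if a bias is fitted. The setting of [1] has $L=K$ outputs, but we allow any $L$. Throughout, $\|\cdot\|$ is the Frobenius norm.

Our **main contributions** are as follows.

- **(C1)** We couple the whole pair $(W^\star,Z^\star)$ with the Gaussian model, with explicit dependence on the numbers of clusters and outputs (Theorem 1). For fixed $K$ and well-conditioned covariances, this gives the optimal rate $d^{-1/2}$.
- **(C2)** We remove the existence and uniqueness assumption of [1]. No non-degeneracy of the order parameters is required.
- **(C3)** We show that $K=o(\sqrt d)$ is the exact range of validity for general losses and penalties (Corollary 2 and Theorem 3).
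- **(C4)** For the standard softmax classifier with balanced classes, we extend the range to $K=o(d/\log d)$ (Theorem 4).

**Relation to previous work.** Binary mixtures were analysed in [2] and multiclass least squares in [3]. General multiclass losses were treated in [1] by approximate message passing. Asgari, Montanari and Saeed [4] used the Kac–Rice formula for a bounded number of outputs, a single Gaussian population and smooth separable penalties. Ghane, Malik and Hassibi [5] recently proved a convex Gaussian min–max theorem for matrix variables. It requires only convexity, but the numbers of columns and covariance blocks are fixed, and the comparison has no rate.

For vector estimators, non-asymptotic results include those for the Lasso [6, 7]. The bounds of [7] for general Lipschitz observables have accuracy about $d^{-1/4}$. Reeves [8] constructed Gaussian couplings for finitely many steps of first-order methods. We know of no earlier sharp bound on the distance between the full law of a multiclass estimator and its Gaussian model.

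On the technical side, we choose an interpolation path through a differential equation, an idea of Barbier and Macris [9]. Panahi [10] differentiated the law of a zero of a Gaussian field along an interpolation in order to study training dynamics. The use of the second-order Stein formula for non-smooth estimators follows Bellec and Zhang [11]. Convexity in Hilbert space has been used to solve related self-consistent equations [4, 12]. Our choice of cross-covariance in Lemma 5 is modelled on two-time state evolution [13].

## 2 Technical results

Fix $\lambda,C_0>0$ and let $d\ge3$. We assume the following.

- **(A1)** The penalty $r$ is proper, lower semi-continuous, $\lambda$-strongly convex and minimal at $0$. The loss $\mathcal L$ is convex, its gradient is $\lambda^{-1}$-Lipschitz, and $\|\nabla\mathcal L(0)\|^2\le C_0d$.
- **(A2)** $0\preceq\Sigma_k\preceq C_0I$ for every $k$.
- **(A3)** $\|M\|_{\rm op}^2\le C_0d$ and $\|M\|^2\le C_0Ld$.
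- **(A4)** $n\le C_0d$.

The square and cross-entropy losses satisfy (A1) with constants independent of $K$. The penalty may be non-smooth, non-separable or infinite-valued, and the covariances need not commute. Assumption (A3) covers bounded means. With $L=K$ balanced classes, it also covers orthogonal means of norm $\sqrt K$.

The Gaussian model has parameters $m_k,\hat m_k\in\mathbb R^L$ and positive semi-definite $L\times L$ matrices $Q_k,\hat Q_k,V_k,\hat V_k$. Draw independently

$$B\sim\mathcal N\Big(\sqrt d\sum_k\mu_k\hat m_k^\top,\ \sum_k\Sigma_k\otimes\hat Q_k\Big),\qquad \omega_\nu\sim\mathcal N(m_k,Q_k)\quad(\nu\in\mathcal C_k).$$

Define $G\in\mathbb R^{d\times L}$, and $H,F\in\mathbb R^{n\times L}$ with rows $h_\nu,f_\nu$, by

$$\begin{gathered}G=\operatorname*{argmin}_W\ r(W)+\tfrac12\sum_k\operatorname{tr}(W^\top\Sigma_kW\hat V_k)-\langle B,W\rangle,\\ h_\nu=\omega_\nu+V_kf_\nu\quad(\nu\in\mathcal C_k),\qquad F=-\nabla\mathcal L(H).\end{gathered}\tag{2}$$

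With $G_j,B_j$ denoting rows, the self-consistent equations are

$$\begin{cases}Q_k=\frac1d\mathbb E[G^\top\Sigma_kG]\\ m_k=\frac1{\sqrt d}\mathbb E[G^\top\mu_k]\\ V_k=\frac1d\sum_{j,j'}(\Sigma_k)_{jj'}\,\mathbb E\frac{\partial G_j}{\partial B_{j'}}\end{cases}\qquad\begin{cases}\hat Q_k=\frac1d\sum_{\nu\in\mathcal C_k}\mathbb E[f_\nu f_\nu^\top]\\ \hat m_k=\frac1d\sum_{\nu\in\mathcal C_k}\mathbb Ef_\nu\\ \hat V_k=-\frac1d\sum_{\nu\in\mathcal C_k}\mathbb E\frac{\partial f_\nu}{\partial\omega_\nu}.\end{cases}\tag{3}$$

If $B$ is degenerate, the mean Jacobian is understood through Stein's lemma. It is then a symmetric operator $\mathsf T$ with $0\preceq\mathsf T\preceq\lambda^{-1}I$ and $\operatorname{Cov}(G,B)=\mathsf T\operatorname{Cov}(B)$. The same convention applies to $-F$ and $\omega$.

Without a bias, (2) and (3) are the proximals and equations of [1], with class proportions $n_k/n$. With a bias, $h_\nu+b$ is the proximal of [1] at $\omega_\nu+b$, where $b$ solves $\sum_\nu f_\nu=0$. Thus we fit the bias inside the Gaussian model, whereas [1] fixes it by an averaged equation.

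Let $J\le K$ be the number of distinct covariance matrices, and put

$$\Lambda=\min\{JL,\ L+\log d\}.$$

**Theorem 1 (Coupling of the estimator).** *Assume (A1)–(A4).*

*(i) Equations (3) have a solution. All solutions give the same law of $(G,H)$ and the same $m_k,Q_k,\hat m_k,\hat Q_k$. If $B$ and $\omega$ are non-degenerate, then $V_k,\hat V_k$ are unique too.*

*(ii) If $JL\le C_0d$ and $\Sigma_k\succeq c_0I$ for all $k$, with $c_0\in(0,1]$, there is a coupling such that*

$$\mathbb E\big[\|W^\star-G\|^2+\|Z^\star-H\|^2\big]\le C\,L\Lambda. \tag{4}$$

*(iii) If $JL\le C_0d$, with no lower bound on the covariances, then (4) holds with right-hand side $C\sqrt{dL\Lambda}$.*

*The constant $C$ depends only on $\lambda$, $C_0$ and, in (ii), $c_0$.*

The left side of (4) is a sum over all $(n+d)L$ entries, yet it stays bounded when $K$ and $L$ are fixed. If only $L$ is fixed, it is $O(\log d)$ even when every sample has its own mean and covariance.

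**Corollary 2 (Observables).** *Suppose that, for some $q\ge0$,*

$$|\phi(a)-\phi(a')|\le\Big(1+\frac{\|a\|+\|a'\|}{\sqrt d}\Big)^q\frac{\|a-a'\|}{\sqrt d}.$$

*Then $\mathbb E|\phi(W^\star,Z^\star)-\mathbb E\phi(G,H)|$ is at most $C_q(L\Lambda/d)^{1/2}$ in case (ii), and at most $C_q(L\Lambda/d)^{1/4}$ in case (iii). In particular, it tends to zero when $L=K=o(\sqrt d)$.*

**Narrative of the proof.** We write the optimality conditions as a strongly monotone inclusion. We then gradually replace the data matrix by a Gaussian field and a deterministic reaction term. Gaussian integration by parts turns the evolution of the solution's law into a continuity equation, whose velocity contains only small fluctuation terms. The law therefore moves little in Wasserstein distance, and the end of the path almost solves (3). A monotonicity argument shows that an approximate solution of (3) is close to every exact one, which also proves uniqueness. Appendix A gives the details.

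**Scope.** Assumption (A1) is stronger than the convexity assumption of [1]. It covers the elastic net, but not the pure $\ell_1$ penalty, vanishing regularisation or non-smooth losses. We do not know whether the logarithm in $\Lambda$, or the slower rate in (iii), is necessary.

## 3 Results on two examples

### 3.1 Tied weights and the square-root threshold

The dependence on the number of classes in Theorem 1 cannot be improved. The example uses a linear loss, one large class, and a ridge penalty with some weights tied together.

**Theorem 3 (Optimality).** *There are absolute constants $c,d_0>0$ with the following property. For all $d\ge d_0$ and $2\le K\le\sqrt d$, there is an instance satisfying (A1)–(A4) with $\lambda=C_0=1$, $L=K$ and $\Sigma_k=I$, and a $1$-Lipschitz function $\phi$, such that*

$$\mathbb E\phi(H)-\mathbb E\phi(Z^\star)\ge cK.$$

Every coupling in this instance has squared error at least $c^2K^2$. Since $J=1$, this matches (4). When $K\asymp\sqrt d$, the normalised difference $(\phi(Z^\star)-\mathbb E\phi(H))/\sqrt d$ is bounded in $L^2$ and its mean stays away from zero. It therefore does not tend to zero in probability, and the conclusion of [1] fails.

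### 3.2 Cross-entropy with many balanced classes

Balanced classes spread the weights over many output directions, which improves the bound.

**Theorem 4 (Balanced softmax classifier).** *Let $L=K$, let $\ell$ be the cross-entropy loss with a fitted bias, and let $r(W)=\frac\lambda2\|W\|^2$. Assume (A2)–(A4) and $1\le n_k\le C_0d/K$. If $\Sigma_k\succeq c_0I$, then (4) holds with right-hand side $CK\log d$. Without this lower bound, it holds with right-hand side $C\sqrt{dK\log d}$.*

There is no restriction on $J$ here, and both bounds are $o(d)$ when $K=o(d/\log d)$. Theorems 3 and 4 are proved in Appendix B.

# Appendix

## A Proof

### A.1 Required background

We write $\|a\|_p=(\mathbb E\|a\|^p)^{1/p}$, and $\mathcal W$ for the quadratic Wasserstein distance between laws. The functions of Gaussian variables that we differentiate are locally Lipschitz, with polynomially bounded gradients.

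**Gaussian calculus.** Let $\xi_\alpha\sim\mathcal N(0,p_\alpha)$ be independent. The adjoint of $\partial_\alpha$ is $\delta_\alpha a=a\xi_\alpha/p_\alpha-\partial_\alpha a$. We have

$$\mathbb E[\partial_\alpha\Phi\,\delta_\beta a]=\mathbb E[\partial_\beta\Phi\,\delta_\alpha a]. \tag{5}$$

For smooth $\Phi$, both sides equal $\mathbb E[a\,\partial_\alpha\partial_\beta\Phi]$. The general case follows by density in the Gaussian Sobolev space.

For a vector field put $\delta(a)=\sum_\beta\delta_\beta a_\beta$, and apply $\delta$ to matrices row by row. The second-order Stein formula [11] states that $\mathbb E\delta(a)^2=\mathbb E\sum_\beta a_\beta^2/p_\beta+\mathbb E\sum_{\alpha,\beta}\partial_\alpha a_\beta\,\partial_\beta a_\alpha$. Hence

$$\mathbb E\|\delta(\mathsf D)\|^2\le\mathbb E\sum_{\alpha,\beta}\Big(\frac{\mathsf D_{\alpha\beta}^2}{p_\beta}+\|\nabla\mathsf D_{\alpha\beta}\|^2\Big). \tag{6}$$

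**Gaussian concentration.** We use the Poincaré inequality and Pisier's inequality [14]. The latter says that, for independent standard Gaussian vectors $g,g'$ and a map $f$ into any finite-dimensional normed space,

$$\mathbb E\|f(g)-\mathbb Ef\|^4\le(\pi/2)^4\,\mathbb E\|Df(g)g'\|^4. \tag{7}$$

Moments of a norm of a centred Gaussian vector increase with its covariance, by Jensen's inequality.

For $d\times d$ matrices $A_1,\dots,A_J$ and independent standard Gaussian $L\times L$ matrices $Y_k$,

$$\Big(\mathbb E\Big\|\sum_kA_k\otimes Y_k\Big\|_{\rm op}^4\Big)^{1/2}\le C\min\{JL,L+\log d\}\sum_k\|A_k\|_{\rm op}^2. \tag{8}$$

The factor $JL$ follows from the triangle inequality. The other follows from a theorem of Haagerup and Thorbjørnsen [15, Theorem 3.3]. If $\sum A_k^*A_k\preceq I$, $\sum A_kA_k^*\preceq I$, and the $Y_k$ have independent complex Gaussian entries of variance $1/L$, then $S=\sum A_k\otimes Y_k$ satisfies $\mathbb E\exp(LS^*S/2)\preceq e^{3L}I$. Take the trace, apply Markov's inequality, and pass to real matrices by conditioning on the real parts.

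**Transport.** Suppose that a weakly continuous family of laws satisfies $|\frac d{dt}\mathbb E\phi(a_t)|\le c(t)\|\nabla\phi(a_t)\|_2$ for all $\phi\in C_c^\infty$, with $c$ integrable. It then solves a continuity equation whose velocity has $L^2$ norm at most $c(t)$. Consequently $\mathcal W(a_s,a_t)\le\int_s^tc$ [16, Theorem 8.3.1].

### A.2 Reformulation of the problem

Let $\mathcal H=\mathbb R^{d\times L}\oplus\mathbb R^{n\times L}$, of dimension $N\le CdL$, with block projections $\Pi_1,\Pi_2$. For an operator $\mathsf D$, its block-diagonal part is $\Pi\mathsf D=\sum_m\Pi_m\mathsf D\Pi_m$.

For $u=(W,F)$, put $\Psi(u)=r(W)+\mathcal L^*(-F)$, where $\mathcal L^*$ is the convex conjugate. By (A1), $\Psi$ is $\lambda$-strongly convex. Its minimiser $u_\circ=(0,-\nabla\mathcal L(0))$ has norm at most $C\sqrt d$.

Call a linear operator $\mathsf B$ monotone if $\langle w,\mathsf Bw\rangle\ge0$ for all $w$. For such $\mathsf B$, the problem

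$$\theta=y-\mathsf Bu,\qquad\theta\in\partial\Psi(u) \tag{9}$$

has a unique solution. The map $y\mapsto u$ is monotone and $\lambda^{-1}$-Lipschitz. Its Jacobian $\mathsf R$ thus exists almost everywhere, is monotone, and satisfies $\|\mathsf R\|_{\rm op}\le\lambda^{-1}$. Since $u_\circ$ solves (9) for $y=\mathsf Bu_\circ$,

$$\lambda\|u-u_\circ\|\le\|y\|+C\|\mathsf B\|_{\rm op}\sqrt d. \tag{10}$$

The solution $(u',\theta')$ for $(y,\mathsf B')$ also solves (9) for $(y-(\mathsf B'-\mathsf B)u',\mathsf B)$. Therefore, wherever $\mathsf R$ exists, a variation $\dot{\mathsf B}$ acts on $(u,\theta)$ exactly as the variation $\dot y=-\dot{\mathsf B}u$.

Write $x_\nu=\mathbb Ex_\nu+\Sigma_\nu^{1/2}g_\nu$. The skew-symmetric operator $(W,F)\mapsto(-X^\top F,XW)/\sqrt d$ equals $\mathsf M+\mathsf X$, where $\mathsf M$ is its mean and

$$\mathsf X=\sum_ig_i\mathsf E_i,\qquad\mathsf E_{(\nu,j)}(W,F)=d^{-1/2}\big(-\Sigma_\nu^{1/2}e_jf_\nu^\top,\ e_\nu e_j^\top\Sigma_\nu^{1/2}W\big).$$

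The optimality conditions of (1) are (9) with $y=0$ and $\mathsf B=\mathsf M+\mathsf X$. In their solution $(u^\star,\theta^\star)$, the first block of $u^\star$ is $W^\star$ and the second block of $\theta^\star$ is $-Z^\star$.

By (A3), $\|\mathsf M\|_{\rm op}\le C$ and $\|\mathsf M\|^2\le CL^2$. By the usual net argument, $\|\mathsf X\|_{\rm op}$ has bounded moments and exceeds a suitable constant with probability at most $e^{-d}$. In particular, $\|(u^\star,\theta^\star)\|_p\le C_p\sqrt d$.

Define

$$\mathsf A(u,u')=\sum_i(\mathsf E_iu)(\mathsf E_iu')^*,\qquad\mathsf A(u)=\mathsf A(u,u),\qquad\mathcal S[\mathsf T]=\sum_i\mathsf E_i^*\mathsf T\mathsf E_i.$$

For random $u$, put $\Gamma(u)=\mathbb E\,\Pi\mathsf A(u)$. The formula for $\mathsf E_i$ gives

$$\sum_i\|\mathsf E_iu\|^2\le C\|u\|^2,\qquad\Big\|\sum_ia_i\mathsf E_i\Big\|^2\le\frac{CL}d\|a\|^2,\qquad\|\mathsf A(u)\|_{\rm op}\le C\,\frac{\|W\|_{\rm op}^2+\|F\|_{\rm op}^2}d. \tag{11}$$

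The first bound implies $\|\sum_i\mathsf E_i^*w_i\|^2\le C\sum_i\|w_i\|^2$ and $\|\mathcal S[\mathsf T]\|_{\rm op}\le C\|\mathsf T\|_{\rm op}$. The map $\mathcal S$ preserves monotonicity. For $\mathsf T=\mathsf T^1\oplus\mathsf T^2$, direct computation gives

$$\begin{aligned}\Pi\mathsf A(u)&=\Big(\frac1d\sum_\nu\Sigma_\nu\otimes f_\nu f_\nu^\top\Big)\oplus\bigoplus_\nu\frac1dW^\top\Sigma_\nu W,\\ \mathcal S[\mathsf T]&=\Big(\frac1d\sum_\nu\Sigma_\nu\otimes\mathsf T^2_{\nu\nu}\Big)\oplus\bigoplus_\nu\frac1d\sum_{j,j'}(\Sigma_\nu)_{jj'}\mathsf T^1_{jj'}.\end{aligned}\tag{12}$$

Set $u=(G,F)$ and $\zeta=(B-\mathbb EB,\ \mathbb E\omega-\omega)$. By (12), equations (2) and (3) become

$$\theta=\zeta-\mathcal S[\mathsf T]u-\mathsf M\,\mathbb Eu\in\partial\Psi(u),\qquad\zeta\sim\mathcal N(0,\Gamma(u)),\qquad\mathbb E[u\zeta^*]=\mathsf T\,\Gamma(u), \tag{13}$$

where $\mathsf T$ is block-diagonal and $0\preceq\mathsf T\preceq\lambda^{-1}I$. The second block of $\theta$ is $-H$.

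The Araki–Yamagami inequality [17] states that $\|(\mathsf{DD}^*)^{1/2}-(\mathsf D'\mathsf D'^*)^{1/2}\|\le\sqrt2\|\mathsf D-\mathsf D'\|$ for Hilbert–Schmidt operators. Apply it to $\mathsf D:(a_{i,m})\mapsto\mathbb E\sum_{i,m}a_{i,m}\Pi_m\mathsf E_iu$, acting on square-integrable random coefficients. Since $\mathsf{DD}^*=\Gamma(u)$, we obtain

$$\|\Gamma(u)^{1/2}-\Gamma(u')^{1/2}\|\le C\,\mathcal W(u,u'). \tag{14}$$

The next lemma is proved in Section A.5.

**Lemma 5.** *Equation (13) has a solution $(u',\theta')$ with $\|(u',\theta')\|_2\le C\sqrt d$. Moreover, let $(u,\theta)$ be a Lipschitz function of a standard Gaussian vector $\gamma\in\mathcal H$, with $\theta\in\partial\Psi(u)$. Given a block-diagonal $\mathsf T$, define $e$ and $\eta$ by*

$$\theta=\Gamma(u)^{1/2}\gamma-\mathcal S[\mathsf T]u-\mathsf M\,\mathbb Eu+e,\qquad\eta=\|e\|_2+\big\|\Pi\mathbb E[u\gamma^*]-\mathsf T\,\Gamma(u)^{1/2}\big\|.$$

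*Then $(u,\theta)$ is within $\mathcal W$-distance $C\eta$ of every solution of (13).*

### A.3 Finding the interpolation

For Theorem 1, set $\kappa_0=1$. We keep this parameter because Appendix B reuses the argument with other values of $\kappa_0\in[1/L,1]$ and $\Lambda\ge L$. Only the estimates (16) and (21) depend on their particular values.

Put $\mathcal E=\kappa_0L\Lambda$. The two pairs to be coupled have second moments at most $Cd$, so we may assume $\mathcal E\le d$. In case (ii), let $D_0^2=\mathcal E$. In case (iii), let $D_0^2=\sqrt{d\mathcal E}$ and $c_0=0$. Set $\varepsilon=D_0^2/(dL)$, so that

$$1/d\le\kappa_0\Lambda/d\le\varepsilon\le1/L.$$

For $t\in[0,1]$, let $(u_t,\theta_t)$ solve (9) with

$$y=\zeta_t,\qquad\mathsf B=\mathsf M+\sqrt{1-t}\,\mathsf X+\mathcal S[\mathsf T_t].$$

Here $\zeta_t$ is a centred Gaussian process, independent of $\mathsf X$, with independent increments and covariance $\Gamma_t$. Writing $\mathsf R_t$ for the Jacobian, we choose

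$$\Gamma_0=\varepsilon I,\quad\dot\Gamma_t=\Gamma(u_t)+\varepsilon I,\qquad\mathsf T_0=0,\quad\dot{\mathsf T}_t=\Pi\,\mathbb E\mathsf R_t. \tag{15}$$

Since $\mathbb E\mathsf R_t=\mathbb E[u_t\zeta_t^*]\Gamma_t^{-1}$, the right-hand sides are continuous in $(t,\Gamma_t,\mathsf T_t)$. Euler polygons preserve both $\Gamma_t\succeq\varepsilon I$ and the monotonicity of $\mathsf T_t$, so Peano's theorem gives a local solution. We have $\|\mathsf T_t\|_{\rm op}\le\lambda^{-1}$, and (10) and (11) give $\operatorname{Tr}\dot\Gamma_t\le C(d+\operatorname{Tr}\Gamma_t)$. The solution therefore extends to $[0,1]$, with $\|u_t\|_p\le C_p\sqrt d$.

Write $u_t=(W_t,F_t)$. Since $\kappa_0=1$, the last bound implies

$$\kappa:=\kappa_0+\frac{\|W_t\|_{\rm op}^2+\|F_t\|_{\rm op}^2}d\quad\text{satisfies}\quad\|\kappa\|_p\le C_p\kappa_0. \tag{16}$$

By (11) and (16), $\|\Gamma_t\|_{\rm op}\le C\kappa_0$.

For $s<t$, define

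$$P_1=\int_s^t\Big(\varepsilon I+\frac{c_0}d\mathbb EF_\tau^\top F_\tau\Big)d\tau,\qquad P_2=\int_s^t\Big(\varepsilon I+\frac{c_0}d\mathbb EW_\tau^\top W_\tau\Big)d\tau.$$

By (12), $\Gamma_t-\Gamma_s\succeq\mathsf P:=(I_d\otimes P_1)\oplus(I_n\otimes P_2)$. Put

$$\tilde u=(W_tP_2^{-1/2},\,F_tP_1^{-1/2}),\qquad\Theta_{s,t}=\mathbb E\|\tilde u\|^2/d.$$

The following bound on the speed of the path is proved in Section A.6.

**Lemma 6.** *Let $\phi$ be either a $C_c^\infty$ function of $(u,\theta)$ or a bilinear function of $(u,\zeta_s)$. For $0\le s<t<1$,*

$$\Big|\frac d{dt}\mathbb E\phi(u_t,\theta_t,\zeta_s)\Big|\le c(s,t)\,\|\nabla_{u,\theta}\phi\|_2,\qquad c(s,t)^2=C\Big(\kappa_0\Lambda\,\Theta_{s,t}+\frac{D_0^2}{t-s}\Big).$$

### A.4 Proof of Theorem 1 using the interpolation

Let $D=\sup_s\int_s^1c(s,t)\,dt$. Lemma 6 has two consequences:

$$\mathcal W\big((u_s,\theta_s),(u_t,\theta_t)\big)\le D,\qquad\big\|(\mathbb E\mathsf R_1-\mathbb E\mathsf R_s)\Gamma_s^{1/2}\big\|\le D. \tag{17}$$

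The first is the transport bound of Section A.1. For the second, take $\phi=\langle u,\mathsf D\Gamma_s^{-1/2}\zeta_s\rangle$ with $\|\mathsf D\|=1$, and use $\mathbb E[u_t\zeta_s^*]=\mathbb E[\mathsf R_t]\Gamma_s$ for $t\ge s$.

**Length of the path.** We show that $D\le CD_0$. Since $\Theta_{s,t}\le C/(\varepsilon(t-s))$, we always have $D^2\le C(d\mathcal E/D_0^2+D_0^2)$. This settles case (iii), and shows that $D$ is finite in case (ii).

In case (ii), fix $s$ and let $\psi(t)=\log\det P_1+\log\det P_2$. Then $\Theta_{s,t}\le\psi'(t)/c_0$. Cauchy–Schwarz and integration by parts give

$$\Big(\int_s^1\sqrt{\psi'}\,dt\Big)^2\le2\int_s^1\sqrt{t-s}\,\psi'(t)\,dt=\int_s^1\frac{\psi(1)-\psi(t)}{\sqrt{t-s}}\,dt.$$

Let $\bar P_m(t)=P_m/(t-s)$. By (17), the averages of the laws of $u_\tau$ over $[s,1]$ and over $[s,t]$ are within distance $D$. Apply $(a+b)^\top(a+b)\preceq2a^\top a+2b^\top b$ in an optimal coupling. This gives $\bar P_m(1)\preceq2\bar P_m(t)+2\Delta_m$, with $\Delta_m\succeq0$ and $\operatorname{tr}\Delta_m\le D^2/d$. As $\bar P_m(t)\succeq\varepsilon I$, the arithmetic–geometric mean inequality yields

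$$\psi(1)-\psi(t)\le2L\log\frac{1-s}{t-s}+2L\log\Big(2+\frac{2D^2}{D_0^2}\Big).$$

Hence $D^2\le CD_0^2\big(1+\log(2+2D^2/D_0^2)\big)$, which forces $D\le CD_0$.

**The endpoint almost solves (13).** Let $\bar\Gamma=\Gamma(u_1)$. We have $\Gamma_s/s=\Gamma(u_\tau)+\varepsilon(1+1/s)I$, where $\tau$ is an independent uniform time in $[0,s]$. By (14), (17) and $\varepsilon N\le CD_0^2$,

$$\|(\Gamma_s/s)^{1/2}-\bar\Gamma^{1/2}\|\le CD_0/\sqrt s.$$

Together with the second part of (17), this gives $\|(\mathbb E\mathsf R_1-\mathbb E\mathsf R_s)\bar\Gamma^{1/2}\|\le CD_0/\sqrt s$.

Write $\zeta_1=\Gamma_1^{1/2}\gamma$, and apply Lemma 5 to $(u_1,\theta_1)$ with $\mathsf T=\mathsf T_1$. The residual is

$$e=(\Gamma_1^{1/2}-\bar\Gamma^{1/2})\gamma-\mathsf M(u_1-\mathbb Eu_1).$$

Poincaré's inequality gives $\operatorname{Cov}(u_1)\preceq C\kappa_0I$, so $\|e\|_2^2\le CD_0^2+C\kappa_0L^2\le CD_0^2$. Moreover,

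$$\Pi\mathbb E[u_1\gamma^*]-\mathsf T_1\bar\Gamma^{1/2}=(\Pi\mathbb E\mathsf R_1)(\Gamma_1^{1/2}-\bar\Gamma^{1/2})+\int_0^1\Pi\big[(\mathbb E\mathsf R_1-\mathbb E\mathsf R_s)\bar\Gamma^{1/2}\big]ds,$$

which has norm at most $CD_0$. Thus $(u_1,\theta_1)$ is within $CD_0$ of the Gaussian model.

At the other end, $(u_0,\theta_0)$ differs from $(u^\star,\theta^\star)$ only through the field $\zeta_0$. Their distance is at most $C\sqrt{\varepsilon N}\le CD_0$. The triangle inequality and (17) prove (ii) and (iii). Part (i) is proved in Section A.5. ∎

**Proof of Corollary 2.** The pair $(G,H)$ has second moment at most $Cd$. By (11) and (13), it is a $C$-Lipschitz function of a standard Gaussian vector. Both pairs therefore have $L^p$ norms at most $C_p\sqrt d$. In the coupling of Theorem 1, Cauchy–Schwarz gives $\mathbb E|\phi(W^\star,Z^\star)-\phi(G,H)|\le C_qD_0/\sqrt d$. Poincaré's inequality gives $\operatorname{Var}\phi(G,H)\le C_q/d$. ∎

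### A.5 On the existence and uniqueness of the fixed point

We prove Lemma 5 and Theorem 1(i).

**Existence.** Fix $0<\sigma\le1/L$ and $R>0$. Take $\bar u\in\mathcal H$ and block-diagonal operators $\Gamma\succeq0$ and $0\preceq\mathsf T\preceq\lambda^{-1}I$. Solve (9) with

$$y=\zeta-\mathsf M\bar u,\qquad\zeta\sim\mathcal N(0,\Gamma+\sigma I),\qquad\mathsf B=\mathcal S[\mathsf T].$$

Each block of $u$ is the gradient of a convex function of the same block of $y$. So $\mathsf R$ is block-diagonal and symmetric, with $0\preceq\mathsf R\preceq\lambda^{-1}I$.

With $a=\min\{1,R/\|u\|_2\}$, the map

$$(\bar u,\Gamma,\mathsf T)\mapsto\big(a\,\mathbb Eu,\ a^2\Gamma(u),\ \mathbb E\mathsf R\big)$$

is continuous and has bounded range. Brouwer's theorem gives a fixed point. There, Stein's lemma yields

$$\mathbb E\langle u,\zeta\rangle=\operatorname{Tr}\mathsf T(\Gamma+\sigma I)\le\mathbb E\langle u,\mathcal S[\mathsf T]u\rangle+\sigma N/\lambda.$$

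Also $\mathbb E\langle u,\mathsf M\bar u\rangle=0$. Strong convexity then gives

$$\lambda\|u-u_\circ\|_2^2\le\mathbb E\langle u-u_\circ,\theta\rangle\le Cd+C\sqrt d\,\|u\|_2.$$

Hence $\|u\|_2\le C\sqrt d$ independently of $R$, and $a=1$ for large $R$. Let $\sigma\to0$ along a subsequence on which the parameters converge. The identity $\mathbb E[u\zeta^*]=\mathsf T(\Gamma+\sigma I)$ passes to the limit. We obtain a solution of (13) with the stated bound.

**Stability.** Let $(u',\theta',\zeta',\mathsf T')$ solve (13). Put $\Gamma=\Gamma(u)$, $\Gamma'=\Gamma(u')$, $\zeta=\Gamma^{1/2}\gamma$ and $\zeta'=\Gamma'^{1/2}\gamma'$.

Each block-diagonal contraction $\rho$ defines a jointly Gaussian coupling with $\mathbb E[\gamma\gamma'^*]=\rho$. Using pseudo-inverses, consider the continuous map

$$\rho\mapsto\Gamma^{-1/2}\,\mathbb E_\rho[\Pi\mathsf A(u,u')]\,\Gamma'^{-1/2}.$$

The operators $\Gamma$, $\Gamma'$ and $\mathbb E_\rho\Pi\mathsf A(u,u')$ are the blocks of a Gram matrix, so this map takes values in block-diagonal contractions. Choose a fixed point by Brouwer's theorem. In the resulting coupling,

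$$\mathbb E[\zeta\zeta'^*]=\mathbb E\,\Pi\mathsf A(u,u').$$

Put $w=\mathsf T\zeta-\mathsf T'\zeta'$ and $z=\mathcal S[\mathsf T]u-\mathcal S[\mathsf T']u'$. The matching second moments and (11) give

$$\begin{gathered}\|\zeta-\zeta'\|_2^2=\mathbb E\sum_i\|\mathsf E_i(u-u')\|^2\le C\|u-u'\|_2^2,\qquad\mathbb E\langle u-u',z\rangle=\mathbb E\langle\zeta-\zeta',w\rangle,\\ \|z\|_2^2\le C\,\mathbb E\sum_i\|\mathsf T\mathsf E_iu-\mathsf T'\mathsf E_iu'\|^2=C\|w\|_2^2.\end{gathered}$$

Let $\mathcal P$ be the orthogonal projection in $L^2$ onto vectors whose $m$th block is linear in $(\Pi_m\gamma,\Pi_m\gamma')$, for $m=1,2$. Gaussian regression gives $\mathcal Pu=(\Pi\mathbb E[u\gamma^*])\gamma$ and $\mathcal Pu'=\mathsf T'\zeta'$. Thus $\|\mathcal P(u-u')-w\|_2\le\eta$. Strong convexity and the skew-symmetry of $\mathsf M$ now imply

$$\begin{aligned}\lambda\|u-u'\|_2^2&\le\mathbb E\langle u-u',\theta-\theta'\rangle\\&=\mathbb E\langle\mathcal P(u-u')-w,\ \zeta-\zeta'\rangle+\mathbb E\langle u-u',e\rangle\le C\eta\,\|u-u'\|_2.\end{aligned}$$

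Therefore $u-u'$, $w$, $z$ and $\theta-\theta'$ all have $L^2$ norm at most $C\eta$. This proves Lemma 5.

For two exact solutions, $\eta=0$. The coupling then gives $u=u'$, $\theta=\theta'$, $\zeta=\zeta'$ and $\mathsf T\zeta=\mathsf T'\zeta$, which proves Theorem 1(i). ∎

### A.6 Proof of Lemma 6

Fix $s<t$ and drop the index $t$. Write $\zeta_t$ as the independent sum of $\zeta_s$, a Gaussian remainder, and

$$\xi=(\gamma_1P_1^{1/2},\,\gamma_2P_2^{1/2})\sim\mathcal N(0,\mathsf P),$$

where $\gamma_1,\gamma_2$ are standard Gaussian matrices. Indices $\alpha,\beta$ refer to an orthonormal eigenbasis $(e_\alpha)$ of $\mathsf P$ that respects the two blocks, with eigenvalues $p_\alpha$. The operators $\nabla,\delta$ act on $\xi$, while $\partial_i,\delta_i$ act on $g_i$. None of them acts on $\zeta_s$.

Put $\mathsf A=\mathsf A(u)$ and $\mathsf A^\times=\mathsf A-\Pi\mathsf A$. As a function of all the underlying standard Gaussian variables, $u$ has a derivative with squared operator norm

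$$\|\mathsf R(\Gamma_t+(1-t)\mathsf A)\mathsf R^*\|_{\rm op}\le C\kappa. \tag{18}$$

**The velocity.** Let $\Phi=\phi(u,\theta,\zeta_s)$. Its expectation is continuous in $t$ on $[s,1]$ and locally Lipschitz in the interior. The variation rule following (10) and the heat equation give

$$\frac d{dt}\mathbb E\Phi=\mathbb E\Big\langle\nabla\Phi,\ \frac{\mathsf Xu}{2\sqrt{1-t}}-\mathcal S[\dot{\mathsf T}]u+\frac12\delta(\dot\Gamma)\Big\rangle.$$

The same rule gives $\partial_iu=-\sqrt{1-t}\,\mathsf R\mathsf E_iu$ and $\partial_i\Phi=-\sqrt{1-t}\,\langle\nabla\Phi,\mathsf E_iu\rangle$. Since $\mathsf E_i^*=-\mathsf E_i$,

$$\mathsf Xu=\sum_i\delta_i(\mathsf E_iu)+\sqrt{1-t}\,\mathcal S[\mathsf R]u.$$

Applying (5) to the pairs $(g_i,\xi_\alpha)$ gives

$$\mathbb E\langle\nabla\Phi,\delta_i(\mathsf E_iu)\rangle=-\sqrt{1-t}\,\mathbb E\big[\langle\nabla\Phi,\mathsf E_iu\rangle\,\delta(\mathsf E_iu)\big].$$

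The product rule gives $\sum_i(\mathsf E_iu)\,\delta(\mathsf E_iu)=\delta(\mathsf A)-\mathcal S[\mathsf R]u$. Finally, (5) shows that $\mathbb E\langle\nabla\Phi,\delta(\mathsf D)\rangle$ depends only on the symmetric part of $\mathsf D$. Combining these identities, $\frac d{dt}\mathbb E\Phi=\mathbb E\langle\nabla\Phi,v\rangle$, where

$$v=\mathcal S[\mathsf R-\Pi\mathbb E\mathsf R]u-\delta(\mathsf D),\qquad\mathsf D_{\alpha\beta}=\frac{p_\beta}{p_\alpha+p_\beta}(\mathsf A-\dot\Gamma)_{\alpha\beta}. \tag{19}$$

These weights will spare us any lower bound on the order parameters. We estimate $v$ in terms of

$$\Omega=\kappa_0\Big(\frac\Lambda d\|\tilde u\|_4^2+L^2\Big).$$

**The covariance term.** Let $\mathsf N_\beta=\sum_i\langle e_\beta,\mathsf E_iu\rangle\mathsf E_i$. Then $\nabla_u\mathsf A_{\alpha\beta}=\mathsf N_\beta^*e_\alpha+\mathsf N_\alpha^*e_\beta$, and $\|\mathsf N_\beta\|^2\le CL\mathsf A_{\beta\beta}/d$ by (11). By (12), $\operatorname{Tr}(\mathsf P^{-1}\mathsf A)\le C\|\tilde u\|^2$. Hence

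$$\sum_{\alpha,\beta}\|\nabla_u\mathsf A_{\alpha\beta}\|^2\le\frac{CL}d\|u\|^2,\qquad\sum_{\alpha,\beta}\frac{\|\nabla_u\mathsf A_{\alpha\beta}\|^2}{p_\alpha+p_\beta}\le\frac{CL}d\|\tilde u\|^2. \tag{20}$$

The first sum has expectation at most $CL\le C\Omega$. The second, with Poincaré's inequality, (16) and (18), gives

$$\sum_{\alpha,\beta}\frac{\operatorname{Var}\mathsf A_{\alpha\beta}}{p_\alpha+p_\beta}\le C\Omega.$$

In the standard basis, the entry of $\mathsf A^\times$ indexed by $((j,b),(\nu,a))$ is $-(\Sigma_\nu W)_{ja}F_{\nu b}/d$. Using $\|u\|^2\le\kappa dL$, we get

$$\mathbb E\|\mathsf A^\times\mathsf P^{-1/2}\|^2\le Cd^{-2}\,\mathbb E\big[\|u\|^2\|\tilde u\|^2\big]\le C\Omega.$$

Now $\mathsf A-\dot\Gamma=(\mathsf A-\mathbb E\mathsf A)+\mathbb E\mathsf A^\times-\varepsilon I$, and $\varepsilon^2\operatorname{Tr}\mathsf P^{-1}\le CD_0^2/(t-s)$. Since $\mathsf D_{\alpha\beta}^2/p_\beta\le(\mathsf A-\dot\Gamma)_{\alpha\beta}^2/(p_\alpha+p_\beta)$, inequality (6) yields

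$$\|\delta(\mathsf D)\|_2^2\le C\Omega+\frac{CD_0^2}{t-s},\qquad\|\delta(\mathsf A^\times)\|_2^2\le C\Omega.$$

**The reaction term.** The operator $\mathcal S[\mathsf R-\Pi\mathsf R]$ has only off-diagonal blocks. Its $((\nu,a),(j,b))$ entry is $-d^{-1}\sum_{j'}(\Sigma_\nu)_{jj'}\mathsf R_{(j',a),(\nu,b)}$, and the other block is analogous. Its squared Frobenius norm is thus at most $C\|\mathsf R\|^2/d^2\le CL/d$. Consequently $\|\mathcal S[\mathsf R-\Pi\mathsf R]u\|_2^2\le C\Omega$.

For the diagonal blocks we avoid differentiating $\mathsf R$, which may be discontinuous. Put $\upsilon=\mathsf P^{-1}\xi$, so that $\mathbb E[u\upsilon^*]=\mathbb E\mathsf R$. Apply the product rule to $\mathsf A^\times=\sum_{i,m}(\mathsf E_i\Pi_mu)(\Pi_m\mathsf E_iu)^*$. This gives

$$\mathcal S[\Pi\mathsf R]u=\mathcal S[\Pi(u\upsilon^*)]u+\delta(\mathsf A^\times)+\sum_{i,m}\operatorname{Tr}(\Pi_m\mathsf E_i\mathsf R)\,\mathsf E_i\Pi_mu.$$

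The middle term was bounded above. By duality, (11) gives $\sum_i\operatorname{Tr}(\Pi_m\mathsf E_i\mathsf R)^2\le CL\|\mathsf R\|^2/d\le CL^2$. By the last bound in (11), the last term therefore has squared norm at most $C\kappa L^2$.

For the remaining term, (12) gives

$$\mathcal S[\Pi(u\upsilon^*)-\Pi\mathbb E\mathsf R]u=\frac1d(\mathsf O-\mathbb E\mathsf O)\tilde u,\qquad\mathsf O=\Big(\sum_\nu\Sigma_\nu\otimes f_\nu\gamma_{2,\nu}^\top\Big)\oplus\bigoplus_\nu W^\top\Sigma_\nu\gamma_1.$$

Its second moment is at most $C\Omega$, by Cauchy–Schwarz, once we prove

$$\big(\mathbb E\|\mathsf O-\mathbb E\mathsf O\|_{\rm op}^4\big)^{1/2}\le C\kappa_0d\Lambda. \tag{21}$$

**Proof of (21).** By (7), it suffices to bound the derivative $\mathsf O'$ in an independent Gaussian direction. Condition on the original variables. By (18), the derivative $(W',F')$ is Gaussian with covariance at most $C\kappa I$. The derivatives $\gamma_1',\gamma_2'$ are standard Gaussian.

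Group the samples by their $J$ distinct covariances, and let $k$ now index these groups. The first block of $\mathsf O'$ is

$$\sum_{k\le J}\Sigma_k\otimes\big(F_k'^\top\gamma_{2,k}+F_k^\top\gamma_{2,k}'\big).$$

The joint covariance of the matrices in parentheses is at most that of $(a_kY_k)_k$, where the $Y_k$ are as in (8) and

$$a_k^2=C\big(\kappa\|\gamma_{2,k}\|_{\rm op}^2+\|F_k\|^2\big).$$

The $L^2$ norm of $\sum_ka_k^2$ is at most $C(n+JL+d)\le Cd$. Thus (8) gives the required bound for the first block.

The second block repeats $J$ Gaussian $L\times L$ matrices. Each has covariance at most $a^2I$, with $a^2=C\kappa(d+\|\gamma_1\|_{\rm op}^2)$. By Gaussian concentration and a union bound, their largest operator norm has conditional $L^4$ norm at most $Ca\sqrt{L+\log J}$. Since $\|a^2\|_2\le C\kappa_0d$ and $L+\log J\le C\Lambda$, this proves (21).

**Conclusion.** By (7) and (18), applied to $\|\tilde u\|$,

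$$\|\tilde u\|_4^2\le Cd\,\Theta_{s,t}+\frac{C\kappa_0}{\varepsilon(t-s)}.$$

We have $\varepsilon\ge\kappa_0\Lambda/d$ and $D_0^2\ge\kappa_0L^2\ge1$. The preceding bounds therefore give $\|v\|_2^2\le C(\kappa_0\Lambda\Theta_{s,t}+D_0^2/(t-s))$.

Finally, $\langle\nabla\Phi,v\rangle=\langle\nabla_{u,\theta}\phi,(\mathsf Rv,\ v-\mathsf{BR}v)\rangle$, and the last vector has norm at most $C(1+\|\mathsf X\|_{\rm op})\|v\|$. On the event $\|\mathsf X\|_{\rm op}\le C$ this is the desired bound. The complement has probability at most $e^{-d}$. There we use the crude estimate $\|v\|_4\le Cd^C(t-s)^{-1/2}$, which follows from (19) and $\mathsf P\succeq(t-s)I/d$. By Hölder's inequality, this event contributes at most $C(t-s)^{-1/2}$ to the $L^2$ norm. ∎

## B Two particular cases

### B.1 Tied weights: proof of Theorem 3

Take $n=d$, $\mu_k=0$, $\Sigma_k=I$ and $\ell(y,z)=-\langle y,z\rangle$, without a bias. Put $q=K-1$, and choose $n_1=\dots=n_q\ge1$ and $n_K\ge d/2$.

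For $a,b\le q$, choose distinct indices $j(a,b)\in\{q+1,\dots,d\}$. Let $\mathcal V$ be the space of matrices with $W_{ab}=W_{j(a,b),K}$ for $a,b\le q$, and with all other entries zero. Let $r(W)=\|W\|^2/2$ on $\mathcal V$, and $r=+\infty$ elsewhere.

If $Y$ is the label matrix, then $W^\star$ is the orthogonal projection of $X^\top Y/\sqrt d$ onto $\mathcal V$. Its upper-left $q\times q$ block $\Xi$ has independent $\mathcal N(0,\sigma^2)$ entries, where $\sigma^2=(n_1+n_K)/(4d)\in[1/8,1/4]$. Denoting the first $q$ columns by a subscript $[q]$, we have

$$Z^\star_{[q]}=X_{[q]}\Xi/\sqrt d.$$

Equations (3) are solved with $F=Y$, $\hat V_k=0$, and $G$ the projection of $B$ onto $\mathcal V$. In particular, $G$ has the law of $W^\star$. The upper-left block of $Q_k$ is $(\sigma^2q/d)I$. The matrix $V_k$ is diagonal, and its first $q$ entries equal $q/(2d)$. Hence

$$H_{[q]}=\sigma\sqrt{q/d}\,X'+\frac q{2d}Y_{[q]},$$

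where $X'$ is a standard Gaussian $d\times q$ matrix.

Let $\phi(Z)=\|Z_{[q]}\|_*/\sqrt q$, where $\|\cdot\|_*$ is the nuclear norm. This function is $1$-Lipschitz. The extreme singular values of $X_{[q]}/\sqrt d$ and $X'/\sqrt d$ are $1+O(\sqrt{q/d})$ in $L^2$. Uniformly in $q\le\sqrt d$, it follows that

$$\mathbb E\phi(H)=\sigma q\,(1+o(1)),\qquad\mathbb E\phi(Z^\star)=\sigma q\,(\beta_q+o(1)),\qquad\beta_q=\frac{\mathbb E\|\Xi\|_*}{\sigma q^{3/2}}.$$

For every $q$, we have $\beta_q\le\mathbb E\|\Xi\|/(\sigma q)<1$. The quarter-circle law gives $\beta_q\to8/(3\pi)<1$. Thus $\sup_q\beta_q<1$, which proves the theorem. ∎

### B.2 Cross-entropy loss: proof of Theorem 4

We apply Appendix A with $\kappa_0=1/K$ and $\Lambda=K\log d$, so that $\mathcal E=K\log d$. Only (16) and (21) need new proofs.

**Proof of (16).** Along the path, write $\theta_t=(\lambda W,-Z)$. Then $F=-\nabla\mathcal L(Z)=Y-\pi$, where the rows of $\pi$ are softmax probability vectors. Because the bias is fitted, column $k$ of $\pi$ sums to $n_k$. The squared operator norm of a non-negative matrix is at most its largest row sum times its largest column sum. Therefore

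$$\|F\|_{\rm op}^2\le4\max_kn_k\le Cd/K.$$

By (12), the first block of $\Gamma_t$ is at most $(C/K)I$.

Next we bound the first block of $\mathcal S[\mathsf T_t]$. For a variation $\dot y$ in (9), monotonicity of $\mathsf B$ gives

$$\langle\dot Z,\nabla^2\mathcal L\,\dot Z\rangle\le\langle\dot u,\dot\theta\rangle\le\langle\dot u,\dot y\rangle\le C\|\dot y\|^2.$$

Also $\dot F=-\nabla^2\mathcal L\,\dot Z$ and $\nabla^2\mathcal L\preceq\bigoplus_\nu\operatorname{diag}(\pi_\nu)$. For $w,w'$ in the first block, Cauchy–Schwarz and the column sums of $\pi$ give

$$\Big|\sum_i\langle\mathsf E_iw',\mathsf R\mathsf E_iw\rangle\Big|^2\le C\|w\|^2\sum_i\langle\mathsf E_iw',\nabla^2\mathcal L\,\mathsf E_iw'\rangle\le\frac CK\|w\|^2\|w'\|^2.$$

So this block of $\mathcal S[\mathsf T_t]$ has operator norm at most $C/\sqrt K$. The first block of (9) reads

$$\lambda W=\Pi_1\zeta_t+\big(M+\sqrt{1-t}\,(X-M)\big)^\top F/\sqrt d-\Pi_1\mathcal S[\mathsf T_t]u.$$

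Each $d\times K$ matrix on the right has operator norm at most $C_p\sqrt{d/K}$ in $L^p$. For the first, use its covariance bound and $K\le d$. For the second, use the bound on $\|F\|_{\rm op}$. For the third, use the Frobenius norm and $\|u\|_p\le C_p\sqrt d$. This proves (16).

**Proof of (21).** The argument for the second block of $\mathsf O'$ is unchanged. For the first block, covariance domination reduces the problem to the two Gaussian series

$$\sqrt\kappa\sum_\nu\Sigma_\nu\otimes a_\nu\gamma_{2,\nu}^\top,\qquad\sum_\nu\Sigma_\nu\otimes f_\nu a_\nu^\top,$$

where the $a_\nu\in\mathbb R^K$ are independent standard Gaussian vectors. For either series $S$, conditionally on the original variables,

$$\sigma^2:=\max\{\|\mathbb ESS^*\|_{\rm op},\|\mathbb ES^*S\|_{\rm op}\}\le CK\kappa\,(d+\|\gamma_2\|_{\rm op}^2).$$

The matrix Gaussian series inequality [18] gives $\mathbb P(\|S\|_{\rm op}>x)\le2dK\,e^{-x^2/(2\sigma^2)}$. Integrating this tail and using (16) yields (21) with $\Lambda=K\log d$. ∎
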